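# Cascade Submodular Maximization: A Short Proof by First Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online quiz is informative only while the customer stays in it, and every question may cause her to leave. Tang and Yuan (2021a) model this with a cascade process and a monotone submodular utility. Their main theorem says that their selection and sequencing algorithm has approximation ratio $\rho(1-\rho)(1-1/e-\epsilon)$ for every $\rho\in[0,1]$. We prove this theorem in full with two applications of subadditivity. The central observation is that the answers lost when the customer leaves are independent of her leaving at that slot. The same observation shows that a plain greedy rule has ratio $1/4$, with no optimization subroutine.

## 1. Introduction

Retailers use short quizzes to learn about first-time visitors. The designer must choose the questions and their order, knowing that an informative question may also drive the visitor away. Tang and Yuan (2021a) formalized this task with two features.

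**Cardinality Constraint.** The quiz has at most $b$ questions.

**User Behavior.** The customer reads the questions in order. At each one she decides at random whether to answer and whether to go on. She may skip a question through the "Prefer Not to Answer" (PNA) option. Her two decisions at a question may be correlated.

The correlation is the main obstacle. Suppose the customer reaches the last question with probability at least $\rho$. One wants to conclude that the quiz earns a $\rho$ fraction of what it would earn if she never left. Conditioning on her reaching the end does not show this, because the customers who stay may be exactly those who skip. Tang and Yuan (2021a, Lemma 8) therefore telescope the utility over suffixes. For each slot they construct two auxiliary reading processes and compare marginal utilities.

We instead bound the utility that is *lost*. Leaving at slot $i$ says nothing about the answers the customer would have given later. So an early exit costs, in expectation, at most the value of the uninterrupted quiz. An early exit has probability at most $1-\rho$, and a $\rho$ fraction remains.

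### 1.1. Summary of Contributions

Section 4 proves the main theorem of Tang and Yuan (2021a, Theorem 5) for their algorithm, for every $\rho$, and for every ordering that the algorithm may output. Lemma 1, which formalizes the previous paragraph, replaces their Lemma 8. The remaining step is the known truncation of an optimal sequence, which we also prove. The analysis uses no marginal utilities, auxiliary processes or induction. It needs only a monotone *subadditive* utility.

Their algorithm calls the knapsack routine of Kulik et al. (2013), so any theorem about it inherits that routine's factor $1-1/e-\epsilon$. Section 5 removes the routine as well. A greedy rule with at most $b$ rounds has ratio $1/4$, compared with the earlier $(1-1/e-\epsilon)/4\approx0.158$, and its proof cites no outside result. Section 6 implements this rule by sampling. Sections 5 and 6 are not needed for the main theorem.

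All proofs are in the appendix.

## 2. Literature Review

### 2.1. Cascade Models

Kempe and Mahdian (2008) showed, for linear utilities, that rarely reached slots can be dropped at little cost. Tang and Yuan (2021a, Lemma 2) extended this to submodular utilities. The truncation step in our proof is their argument, and the problem P2 and Algorithm 1 below are due to Tang and Yuan. We know of no earlier proof of the main theorem other than the original one.

Tang and Yuan (2021b) give a $0.12$-approximation for an adaptive variant, using a benefit-to-cost greedy policy. That variant has no cardinality constraint, and continuation is independent of an item's state, so the obstacle above does not arise. In the ranking model of Asadpour et al. (2023), the number of items inspected does not depend on which items are shown.

### 2.2. Submodular Optimization

Splitting an event at a first exit time, and using the independence of the future, is the classical device behind the maximal inequalities of Lévy and Ottaviani. Lemma 1 applies it to cascades. Bradac et al. (2019) also study outcome-dependent probing. They bound its value from above, whereas Lemma 1 is a lower bound.

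Section 5 builds on three known ideas. The first is selection by benefit-to-cost ratio (Wolsey 1982). The second is to analyze a greedy sequence by appending the optimum to it (Streeter and Golovin 2008). The third is to merge several constraints into one changing cost (Azar and Gamzu 2012). In a cascade, placing questions ahead of the optimum can lower its value. Lemma 1 controls this loss.

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

#### 3.1.1. Utility of Answered Questions

Let $\Omega$ be a set of $n$ questions. Answers to $\mathcal S\subseteq\Omega$ have utility $g(\mathcal S)$.

**Assumption 1.** The function $g$ is monotone and submodular, and $g(\emptyset)=0$.

In particular, $g$ is nonnegative and subadditive: $g(\mathcal X\cup\mathcal Y)\le g(\mathcal X)+g(\mathcal Y)$.

#### 3.1.2. Question Scanning Process

Sequences contain no repeated questions. We write $Q[i]$ for the $i$-th question of $Q$, and $Q_{<i}$, $Q_{\le i}$, $Q_{>i}$ for the corresponding parts of $Q$. Concatenation is denoted by $\oplus$.

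A customer who reads $q$ answers it with probability $p_q^+$, chooses PNA with probability $p_q^-$, and otherwise leaves. She goes on with probability $c_q^+$ after answering and $c_q^-$ after choosing PNA.

We draw all these decisions in advance. Each question has two bits, $A_q$ (she would answer) and $B_q$ (she would go on), with
$$\Pr[A_q=1]=p_q^+,\qquad \Pr[A_q=1,B_q=1]=p_q^+c_q^+,\qquad \Pr[A_q=0,B_q=1]=p_q^-c_q^-.$$
The pairs $(A_q,B_q)$ are independent across questions. The two bits of one pair may be dependent. Put $c_q=\Pr[B_q=1]$. Table 1 defines the remaining notation, with empty products equal to $1$.

**Table 1. Main notation**

| Notation | Meaning |
|---|---|
| $B(Q)=\prod_{q\in Q}B_q$ | Indicator that the customer goes on past all of $Q$ |
| $c(Q)=\prod_{q\in Q}c_q$ | Probability of that event |
| $\mathcal R(Q)=\{q\in Q:A_q=1\}$ | Questions she would answer if she read all of $Q$ |
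| $\mathcal J(Q)=\{Q[i]\in\mathcal R(Q):B(Q_{<i})=1\}$ | Questions she answers when shown $Q$ |

Since $c$ and $\mathcal R$ ignore order, we also apply them to sets.

### 3.2. Problem Formulation

The expected utility of a sequence $Q$ of any length is $f(Q)=\mathbb E[g(\mathcal J(Q))]$. Given an integer $1\le b\le n$, the problem is:

> **P1.** Maximize $f(Q)$ subject to $|Q|\le b$.

Appending a question never decreases $f$, so we may fix a nonempty optimal solution $Q^*$.

## 4. Question Selection and Sequencing under the General Model

### 4.1. Algorithm Design

Fix $\rho\in[0,1]$. The algorithm of Tang and Yuan values a quiz as if the customer never left, but requires its last question $q$ to be reached with probability at least $\rho$. This gives the following problem (their P3), whose optimal value we call $v^*$.

> **P2.** Maximize $v(q,\mathcal S)=\mathbb E[g(\mathcal R(\mathcal S\cup\{q\}))]$
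>
> subject to $c(\mathcal S)\ge\rho$, $\ |\mathcal S|\le b-1$, $\ q\in\Omega$, $\ \mathcal S\subseteq\Omega\setminus\{q\}$.

For fixed $q$, the objective is an average of the functions $\mathcal S\mapsto g(\mathcal X\cap(\mathcal S\cup\{q\}))$ over the outcomes $\mathcal X$ of $\mathcal R(\Omega)$. It is therefore nonnegative, monotone and submodular. The first constraint is vacuous if $\rho=0$. Otherwise it excludes questions with $c_l=0$ from $\mathcal S$ and reads $\sum_{l\in\mathcal S}-\log c_l\le-\log\rho$.

For every fixed $\epsilon>0$, Kulik et al. (2013; Theorem 2.8 of the arXiv version) give a randomized polynomial-time $(1-1/e-\epsilon)$-approximation for maximizing a nonnegative monotone submodular function, given by a value oracle, under a constant number of knapsack constraints. This routine can serve in Step 1 below.

> **Algorithm 1** (Tang and Yuan 2021a, Algorithm 2)
>
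> 1. For each $q\in\Omega$, find a $(1-1/e-\epsilon)$-approximate solution of P2 with $q$ fixed.
> 2. Let $(q',\mathcal S')$ be the pair found with the largest value of $v$.
> 3. Return $Q^{\mathrm{Alg1}}=S'\oplus q'$, where $S'$ is any ordering of $\mathcal S'$.

By construction,
$$v(q',\mathcal S')\ge(1-1/e-\epsilon)\,v^*.\tag{1}$$
If the guarantee in Step 1 holds in expectation, then (1), Theorem 1 and Corollary 2 hold in expectation, with the same proofs.

### 4.2. Performance Analysis

Only one lemma is needed. It compares the real customer with one who cannot leave during an initial segment $Q$.

**Lemma 1 (First exit).** *For any disjoint sequences $Q$ and $P$,*
$$f(Q\oplus P)\ \ge\ c(Q)\,\mathbb E\big[g(\mathcal R(Q)\cup\mathcal J(P))\big].$$

The main theorem uses the case in which $P$ is a single question.

**Theorem 1.** *For every $\rho\in[0,1]$, $\ f(Q^{\mathrm{Alg1}})\ge\rho(1-\rho)(1-1/e-\epsilon)\,f(Q^*)$.*

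**Corollary 2.** *With $\rho=1/2$, $\ f(Q^{\mathrm{Alg1}})\ge\frac14(1-1/e-\epsilon)\,f(Q^*)$.*

Submodularity is needed only to carry out Step 1. For any monotone subadditive $g$ with $g(\emptyset)=0$, the same proof turns an $\alpha$-approximation for P2 into a $\rho(1-\rho)\alpha$-approximation for P1.

## 5. Question Selection and Sequencing without the Knapsack Routine

### 5.1. Algorithm Design

Define the gain and the cost of appending $q\notin Q$ to $Q$ by
$$\Delta_Q(q)=f(Q\oplus q)-f(Q),\qquad w_Q(q)=c(Q)(1-c_q)+\frac{c(Q)-1/2}{b}.$$
The first term of the cost is the probability of losing the customer at $q$. The second is a price for the slot. Gains are nonnegative, and costs are positive while $c(Q)>1/2$.

> **Algorithm 2** (Greedy selection and sequencing)
>
> 1. Start with the empty sequence $Q$.
> 2. While $|Q|<b$ and $c(Q)>1/2$, append a question $q\notin Q$ that maximizes $\Delta_Q(q)/w_Q(q)$.
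> 3. Return $Q^{\mathrm{Alg2}}=Q$.

The algorithm evaluates at most $nb$ gains.

### 5.2. Performance Analysis

Lemma 1 bounds the optimum in terms of the gains available in any round.

**Lemma 2.** *Let $Q$ be any sequence. Obtain $P$ from $Q^*$ by deleting the questions of $Q$, and put $x_j=c(P_{<j})$. Then*
$$c(Q)\,f(Q^*)\ \le\ f(Q)+\sum_{j=1}^{|P|}x_j\,\Delta_Q(P[j]).$$

We will see that, until the utility reaches $f(Q^*)/4$, each unit of cost buys at least $f(Q^*)/2$. The total cost is at least $1/2$, which gives the next theorem.

**Theorem 3.** $f(Q^{\mathrm{Alg2}})\ge\frac14 f(Q^*)$.

Since $\rho(1-\rho)\le1/4$, this ratio exceeds that of Theorem 1 for every $\rho$.

## 6. Extension: Estimating the Gains by Sampling

Like the values of $v$ in Algorithm 1, the gains in Algorithm 2 are expectations. If only $g$ can be evaluated, they can be estimated by simulating customers.

**Theorem 4.** *Let $0<\epsilon<1/4$ and $0<\delta<1$. Algorithm 2 can be run with $\lceil2b^2\epsilon^{-2}\ln(2nb/\delta)\rceil$ samples per gain, each using two evaluations of $g$, so that its output has expected utility at least $(1/4-\epsilon)f(Q^*)$ with probability at least $1-\delta$.*

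## 7. Conclusion

The correlation between answering and staying disappears from the analysis once one looks at the questions after the customer's exit. This gives a short proof of the theorem of Tang and Yuan and extends their reduction to subadditive utilities. It also yields an elementary $1/4$-approximation. We do not claim that $1/4$ is the best achievable ratio.

## Appendix

### Proof of Lemma 1

Let $\mathcal K=\mathcal R(Q)\cup\mathcal J(P)$. For $1\le i\le|Q|$, let $L_i=B(Q_{<i})(1-B_{Q[i]})$ indicate that the customer leaves at slot $i$, and let $\mathcal K_i=\mathcal R(Q_{>i})\cup\mathcal J(P)$.

If she does not leave within $Q$, then $\mathcal K=\mathcal J(Q\oplus P)$. If she leaves at slot $i$, then $\mathcal K=\mathcal J(Q\oplus P)\cup\mathcal K_i$. By subadditivity,
$$g(\mathcal K)\le g(\mathcal J(Q\oplus P))+\sum_i L_i\,g(\mathcal K_i).$$
The variables $L_i$ and $\mathcal K_i$ depend on disjoint sets of questions, so they are independent. Also $\mathcal K_i\subseteq\mathcal K$ and $\sum_i\mathbb E[L_i]=1-c(Q)$. Taking expectations gives
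$$\mathbb E[g(\mathcal K)]\le f(Q\oplus P)+(1-c(Q))\,\mathbb E[g(\mathcal K)],$$
which is the claim. $\square$

### Proof of Theorem 1

Let $k\le|Q^*|$ be the largest index with $c(Q^*_{<k})\ge\rho$. It exists because $k=1$ qualifies. The question $Q^*[k]$ and the set of its predecessors are feasible for P2, so $\mathbb E[g(\mathcal R(Q^*_{\le k}))]\le v^*$. By monotonicity and subadditivity,
$$g(\mathcal J(Q^*))\le g(\mathcal R(Q^*_{\le k}))+B(Q^*_{\le k})\,g(\mathcal J(Q^*_{>k})).$$
The last two factors are independent, so
$$f(Q^*)\le v^*+c(Q^*_{\le k})\,f(Q^*_{>k})\le v^*+\rho f(Q^*).\tag{2}$$
For the second inequality, either $Q^*_{>k}$ is empty, or $c(Q^*_{\le k})<\rho$ by the choice of $k$ and $f(Q^*_{>k})\le f(Q^*)$ by optimality.

The one-question sequence $P=(q')$ has $\mathcal J(P)=\mathcal R(P)$. Applying Lemma 1 with $Q=S'$, then (1), then (2), we obtain
$$f(Q^{\mathrm{Alg1}})\ge\rho\,v(q',\mathcal S')\ge\rho(1-1/e-\epsilon)\,v^*\ge\rho(1-\rho)(1-1/e-\epsilon)\,f(Q^*).\qquad\square$$

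### Proof of Lemma 2

Deleting questions from $Q^*$ cannot stop the customer from reaching the others. Hence $\mathcal J(Q^*)\subseteq\mathcal R(Q)\cup\mathcal J(P)$, and Lemma 1 gives $c(Q)f(Q^*)\le f(Q\oplus P)$.

Next, $P[j]\in\mathcal J(Q\oplus P)$ exactly when $B(P_{<j})=1$ and $P[j]\in\mathcal J(Q\oplus P[j])$. By submodularity, the gain from adding several questions to $\mathcal J(Q)$ is at most the sum of their separate gains. Thus
$$g(\mathcal J(Q\oplus P))\le g(\mathcal J(Q))+\sum_j B(P_{<j})\,\big[g(\mathcal J(Q\oplus P[j]))-g(\mathcal J(Q))\big].$$
The two factors of the $j$-th term depend on disjoint sets of questions, and their means are $x_j$ and $\Delta_Q(P[j])$. Taking expectations finishes the proof. $\square$

### Proof of Theorem 3

We may assume $f(Q^*)>0$ and scale $g$ so that $f(Q^*)=1$. Suppose that $f(Q^{\mathrm{Alg2}})<1/4$. Then $f(Q)<1/4$ in every round.

*Each chosen question gains at least half its cost.* Fix a round with current sequence $Q$, and take $P$ and $x_j$ from Lemma 2. Telescoping gives $\sum_jx_j(1-c_{P[j]})=1-c(P)\le1$. Also $\sum_jx_j\le b$. Therefore
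$$\sum_jx_j\,w_Q(P[j])\le c(Q)+\big(c(Q)-\tfrac12\big)=2\big(c(Q)-\tfrac14\big).$$
Let $\theta\ge0$ be the ratio of the chosen question. Every $P[j]$ was a candidate, so Lemma 2 yields
$$c(Q)-\tfrac14\le\sum_jx_j\,\Delta_Q(P[j])\le2\theta\big(c(Q)-\tfrac14\big).\tag{3}$$
Since $c(Q)>1/2$, we get $\theta\ge1/2$.

*The total cost is at least $1/2$.* Let $C=c(Q^{\mathrm{Alg2}})$. The first terms of the costs telescope to $1-C$, and the second terms are positive. This suffices if $C\le1/2$. Otherwise there were $b$ rounds, each with $c(Q)\ge C$, so the second terms add at least $C-1/2$.

The gains sum to $f(Q^{\mathrm{Alg2}})$, which is thus at least $1/4$, a contradiction. $\square$

### Proof of Theorem 4

Again scale so that $f(Q^*)=1$. The gain $\Delta_Q(q)$ is the mean of
$$B(Q)\,p_q^+\,\big[g(\mathcal J(Q)\cup\{q\})-g(\mathcal J(Q))\big].$$
This variable lies between $0$ and $p_q^+g(\{q\})=f((q))\le1$. We estimate each gain by averaging fresh samples of it.

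By Hoeffding (1963), the average of $N$ independent samples in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Take $\eta=\epsilon/(2b)$. A union bound shows that, with probability at least $1-\delta$, all of the at most $nb$ estimates have error at most $\eta$. Assume this event, and assume that the output has expected utility below $1/4$, since otherwise we are done.

Replace the gains in (3) by their estimates, and let $\theta$ be the largest estimated ratio. Since $\sum_jx_j\le b$, we get
$$c(Q)-\tfrac14-\tfrac\epsilon2\le2\theta\big(c(Q)-\tfrac14\big).$$
As $c(Q)>1/2$, this gives $\theta\ge1/2-\epsilon$. So each chosen question has true gain at least $(1/2-\epsilon)w_Q(q)-\eta$. The total cost is still at least $1/2$. Hence the gains sum to at least $\frac12(\frac12-\epsilon)-b\eta=\frac14-\epsilon$. $\square$
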